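# When Has a Mechanism Changed? Complete Rules and Exact Limits for Identifying Physical Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal link can disappear in one context because its mechanism has changed, or because the context never visits the states in which the link acts. Rabel, Günther, Runge and Gerhardus [1] separate these cases by means of physical and descriptive graphs. They give two rules for inferring the physical graph and ask whether these are complete. We show that they are not, and solve the inference problem for acyclic, causally sufficient models whose contexts share at least one state. For an exogenous context we give a sound and complete calculus of three rules. It also decides when the graphs alone imply positivity, and then bounds the likelihood ratio between contexts. For two contexts it reduces to a simple polynomial-time colouring of the graph. For three or more contexts the problem is PSPACE-complete. For an endogenous context, even a binary one, it is coNEXP-complete. In that case, unconditionally, no complete system of rules has short, efficiently checkable derivations.

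## 1 Introduction

Suppose that causal discovery finds a link in one regime of a system but not in another. Has the mechanism behind the link changed? If so, it is a candidate root cause of the difference, and it must not be transferred between the regimes. If not, the explanation lies further upstream.

Rabel et al. [1] formalize this question. The *descriptive* graph of a context shows the links that act on the states visited in that context. The *physical* graph shows the links that would act, under the mechanisms of that context, on the states visited in any context. Descriptive graphs are closely tied to independence tests, whereas supports are hard to estimate. One would therefore like to infer the physical graphs from the descriptive ones.

Two rules are known [1, §6.2]. Let $R$ be the context variable and let a link into $Y$ vanish. If $Y$ is not a child of $R$, the change is not physical. If $Y$ is a child of $R$, and $R$ shares no ancestor with the other parents of $Y$, the change is physical. Neither rule applies to the link $X\to Y$ in the following examples.

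**Example 1.1.** *Evidence from upstream:* Let $R=0$ be summer and $R=1$ winter, with graph $R\to U\to X\to Y\leftarrow R$. Streamflow $X$ responds to temperature $U$ only in summer. Turbidity $Y$ responds to $X$ only in winter. Suppose that some temperature $u^*$ occurs in both seasons.

The mechanism of $X$ is shared by the seasons and does not distinguish between winter temperatures. So every winter value of $X$ can be produced at $u^*$, and hence also occurs in summer. The absence of $X\to Y$ in summer cannot be due to missing support. It is physical.

**Example 1.2.** *Evidence from an unrelated link:* Let $X$ and $X'$ be independent causes of a binary context $R$. Let $Y$ have parents $X,R$, and let $Y'$ have the single parent $X'$. Suppose that $X'\to Y'$ vanishes for $R=0$ and $X\to Y$ vanishes for $R=1$.

The first change must come from support, so some value of $X'$ forces $R=1$. By independence, this value occurs together with every value of $X$. Thus $X$ has full support in context 1, and the change of $X\to Y$ is physical.

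In both examples a change that is *not* physical proves that another one *is*. Vanishing links constrain supports, and the constraints interact across the graph. This paper determines what follows from them.

**Contributions**

- For an exogenous context with any number of values, we give a sound and complete calculus for physical changes (Theorem 4.2). Its conclusions come with a quantitative overlap bound, which also holds for continuous variables and is stable when links vanish only approximately (Proposition 5.1).
- For two exogenous contexts, we give a complete graphical criterion that runs in quadratic time (Theorem 4.4).
- We determine the complexity of the remaining cases: PSPACE-complete for three or more exogenous contexts, and coNEXP-complete for two or more endogenous contexts (Theorem 4.5).
- We show that the two known rules are complete whenever one context displays every link (Proposition 4.7).

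## 2 Related Literature

The graphs studied here are due to Günther et al. [2], who work under assumptions that make them coincide. The identification question is posed in [1, §6]. Rabel and Runge [3, §B.3] later interpret descriptive changes as physical ones relative to a richer context variable. Mathur et al. [4] use a closely related support-dependent notion of an inactive edge, and prove a Markov property for it, in order to characterize missingness at random. To our knowledge, the two rules of [1] are still the strongest available for the physical graph.

Work on context-specific independence [5, 6] and on identification with it [7, 8] derives independences and causal effects from vanishing links. Joint causal inference [9] locates the children of the context. Work on identification without strict positivity, such as [10], takes positivity constraints as an input. Here positivity is a conclusion.

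Several of our tools are classical. Two of our rules resemble the merging of nodes in counterfactual graphs [11]. Expanding around a reference state is familiar from the Hammersley–Clifford theorem [12]. The model used for completeness is a term model, as in congruence closure [13].

NEXP-completeness is known for satisfiability in causal languages with summation [14]. In our problem the input consists only of graphs, and names neither a probability nor a value of a system variable. We use the NEXP-completeness of dependency quantified Boolean formulas [15]. We also use the PSPACE-completeness of quantified Boolean formulas, Savitch's theorem and the nondeterministic time hierarchy [16].

## 3 Causal Graphical Models

### 3.1 Structural Causal Models and Their Graphs

A model consists of a finite set $V$ of system variables and a context variable $R\notin V$ with values $0,\dots,k-1$, where $k\ge2$. Each variable is a function of its parents and its own noise. The noises are independent and the parent relation is acyclic. Except in Proposition 5.1, variables and noises take finitely many values. All noise values and all contexts have positive probability. The context is **exogenous** if $R$ has no parents.

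Let $C\subseteq V$ be the set of children of $R$. For $Y\in V$, let $\mathrm{Pa}(Y)$ be its parents *other than* $R$. We write the mechanism as $f_Y(p,r,\eta_Y)$, where $p$ is a value of $\mathrm{Pa}(Y)$ and $r$ is ignored unless $Y\in C$. The function $f_Y(p,r,\cdot)$ is the **response** of $Y$ at $(p,r)$. Ancestor sets include the nodes themselves.

Let $P_r=P(\cdot\mid R=r)$. For $T\subseteq V$, let $S_r(T)$ be the support of $T$ under $P_r$, and let $S(T)=\bigcup_rS_r(T)$. A map *depends on $X$ on a set* if it differs at two points of that set which differ only in the coordinate $X$.

**Definition 3.1** ([1, 2]). The **union graph** has a link $X\to Y$ if the response of $Y$ depends on $X$ on the support of its arguments. Here $X$ or $Y$ may be $R$. For $X,Y\in V$, the link $X\to Y$ belongs to

- the **descriptive graph** of context $r$ if $p\mapsto f_Y(p,r,\cdot)$ depends on $X$ on $S_r(\mathrm{Pa}(Y))$;
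- the **physical graph** of context $r$ if this map depends on $X$ on $S(\mathrm{Pa}(Y))$.

Both graphs inherit the links at $R$ from the union graph.

### 3.2 The Identification Problem

**Definition 3.2.** A **pattern** is a directed acyclic graph $G$ on $V\cup\{R\}$ with subgraphs $G_0,\dots,G_{k-1}$ whose union is $G$ and which all contain the links at $R$. From now on $\mathrm{Pa}$, $\mathrm{Anc}$ and $C$ refer to $G$. The parents of $Y$ in $G_r$ other than $R$ are denoted $\mathrm{Pa}_r(Y)$. A link of $G$ missing from $G_r$ **vanishes** in $r$.

**Definition 3.3.** A model is **compatible** with a pattern if its mechanisms take the parents in $G$ as arguments and, for all $Y\in V$ and $r$, the map $p\mapsto f_Y(p,r,\cdot)$ on $S_r(\mathrm{Pa}(Y))$ is a function of the coordinates $\mathrm{Pa}_r(Y)$. A compatible model is a **realization** if it also satisfies:

(a) *Exactness:* its union graph is $G$ and its descriptive graphs are the $G_r$.

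(b) *Faithfulness:* nodes adjacent in $G_r$ are dependent under $P$ given any set of other nodes. If neither is $R$, the same holds under $P_r$.

(c) *Overlap:* some state $v^*$ lies in every $S_r(V)$.

Compatibility is the property of descriptive graphs used in the solution-function arguments of [1], and (b) is the adjacency-faithfulness assumed there. Condition (c) is our addition. For two contexts it says only that $R$ is not a function of the other variables. The reasoning of Example 1.1 needs such a condition, since it fails if the temperature reveals the season.

**Definition 3.4.** Fix a realizable pattern. A link vanishing in $r$ is **certified** if it is absent from the physical graph of context $r$ in every realization. A set $T\subseteq V$ is **covered** in $r$ if $S_r(T)=S(T)$ in every realization.

**Lemma 3.5.** *Physical changes and supports:* Let $X\to Y$ vanish in $r$ in a realizable pattern.

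(a) If $Y\notin C$, the link is in the physical graph of every realization.

(b) If $Y\in C$, it is absent from the physical graph of some realization.

(c) If $Y\in C$, it is certified if and only if $\mathrm{Pa}(Y)$ is covered in $r$.

*Proof.* For $Y\notin C$ the definitions of union and physical parents coincide, which gives (a).

Let $Y\in C$. Changing $f_Y(p,r,\cdot)$ at points $p\notin S_r(\mathrm{Pa}(Y))$ turns a realization into another one, because these arguments never occur. For (b), choose the new responses so that the whole map is a function of $\mathrm{Pa}_r(Y)$.

If $\mathrm{Pa}(Y)$ is covered, the descriptive and physical parents of $Y$ coincide. Otherwise take a realization with some $p\in S(\mathrm{Pa}(Y))\setminus S_r(\mathrm{Pa}(Y))$. Append to $X$ an independent fair bit that all children ignore. This is still a realization, and $p$ splits into two points that differ only in $X$. Giving them different responses in context $r$ puts the link into the physical graph. ∎

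So the physical graphs are identified exactly when every vanishing link into a child of $R$ is certified.

To construct realizations we use the next lemma, proved in Appendix A. An **$s$-tag** of $Y$ is a value of $Y$ that occurs in context $s$ and in no other context.

**Lemma 3.6.** *From compatible models to realizations:* Consider a pattern in which no link into an ancestor of $R$ vanishes, and a compatible model with overlap. Suppose that each $Y\in V\setminus C$ has an $s$-tag whenever $\mathrm{Pa}_s(Y)\not\subseteq\bigcap_q\mathrm{Pa}_q(Y)$. Then the pattern has a realization, with one extra bit per system variable, whose supports are $S_r(V)\times\{0,1\}^V$.

## 4 Identifying the Physical Graph

### 4.1 A Complete Calculus for Exogenous Contexts

A **scenario** is a pair $(q,A)$ of a context $q$ and a set $A\subseteq V$. Informally, it runs the model in context $q$ with fresh noise on $A$, while the other noises are frozen at values that produce $v^*$. The statement $w\sim_Yw'$ will mean that $Y$ must take the same value in the scenarios $w$ and $w'$.

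**Definition 4.1.** Write $w\sim_Tw'$ if $w\sim_Xw'$ for all $X\in T$. In topological order, let $\sim_Y$ be the smallest equivalence relation on scenarios that satisfies the following rules. In (D) and (I) we require $Y\in A\Leftrightarrow Y\in B$.

- **(O)** *Overlap:* $(q,\emptyset)\sim_Y(q',\emptyset)$.
- **(D)** *Descriptive parents:* if $(q,A)\sim_{\mathrm{Pa}_q(Y)}(q,B)$, then $(q,A)\sim_Y(q,B)$.
- **(I)** *Invariance:* if $Y\notin C$ and $(q,A)\sim_{\mathrm{Pa}(Y)}(q',B)$, then $(q,A)\sim_Y(q',B)$.

We write $o$ for any scenario $(q,\emptyset)$. The **overlap mass** of a model is $\omega=\sum_v\min_qP_q(V=v)$.

**Theorem 4.2.** *Soundness and completeness:* Consider a realizable pattern with exogenous context, a set $T\subseteq V$ and contexts $r,s$. The following are equivalent.

(i) $S_s(T)\subseteq S_r(T)$ in every realization.

(ii) $(s,V)\sim_T(r,B)$ for some $B\subseteq V$.

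(iii) $P_r(T=\tau)\ge\omega\,P_s(T=\tau)$ for all $\tau$, in every compatible model.

Hence a link into $Y\in C$ that vanishes in $r$ is certified if and only if (ii) holds for $T=\mathrm{Pa}(Y)$ and every $s$.

### 4.2 A Graphical Criterion for Two Contexts

**Definition 4.3.** Let $k=2$ and fix a **seed** $b\in V$. There are three colours, $0$, $1$ and $R$. Visit the nodes $Y\in V$ in topological order.

- $Y$ is *offered* colour $q\in\{0,1\}$ if $Y=b$ or a node in $\mathrm{Pa}_q(Y)$ carries $q$.
- $Y$ is *offered* colour $R$ if $Y\in C$ or a node in $\mathrm{Pa}(Y)$ carries $R$.
- If $Y$ is offered at least two colours, it *carries* all those offered. Otherwise it carries none.

**Theorem 4.4.** *The colouring criterion:* Consider a realizable pattern with a binary exogenous context. A set $T$ is covered in $r$ if and only if there is no seed for which both colours $1-r$ and $R$ appear in $T$, possibly on different nodes.

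### 4.3 The Limits of Identification Rules

The *certification problem* takes a realizable pattern, a context $r$ and a link vanishing in $r$. It asks whether the link is certified. All our reductions produce only realizable patterns. Let $|G|$ be the number of nodes plus links.

**Theorem 4.5.** *Trichotomy:* For each fixed number $k\ge2$ of contexts, the certification problem is

(a) solvable in time $O(|V|\,|G|)$ for exogenous contexts if $k=2$;

(b) PSPACE-complete for exogenous contexts if $k\ge3$;

(c) coNEXP-complete if the context may be endogenous.

Hardness in (c) holds even if $R$ has a single child and all parents of $R$ are roots.

In particular, (c) is unrelated to the difficulty, found in [1], of detecting links that vanish between ancestors of $R$.

**Corollary 4.6.** Already for a binary endogenous context, no sound and complete system of certification rules has derivations of polynomial length that can be checked in polynomial time.

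*Proof.* Such a system would give $\mathrm{coNEXP}\subseteq\mathrm{NP}\subseteq\mathrm{NEXP}$. Then $\mathrm{NEXP}=\mathrm{coNEXP}=\mathrm{NP}$, contradicting the nondeterministic time hierarchy. ∎

The difficulty disappears if anomalous contexts only lose links relative to a normal one. The following is proved in Appendix A.

**Proposition 4.7.** *Completeness of the known rules with a reference context:* Consider a realizable pattern with $G_t=G$ for some $t$. The context may be endogenous. A vanishing link into $Y\in C$ is certified if and only if $\mathrm{Anc}(R)\cap\mathrm{Anc}(\mathrm{Pa}(Y))=\emptyset$.

**The Proof-Idea:** To reproduce an observation from context $s$ in context $r$, we keep some of its noises and reset the others to the common state. The calculus records when this works. When it does not, the equivalence classes of the calculus themselves form a countermodel.

With two contexts the noises can be examined one at a time, which gives the colouring. With three contexts, recognizing one context means excluding two others. This provides a conjunction, and resetting noises provides quantifiers. With an endogenous context, the mechanism of $R$ is an unknown table of exponential size, and vanishing links can force it to encode Skolem functions.

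## 5 Proof of the Criteria

Throughout this section $R$ is exogenous.

### 5.1 Soundness

We prove more than Theorem 4.2 requires. Let variables and noises take values in standard Borel spaces. Let $\mu$ be the largest measure lying below all the laws $P_q(V\in\cdot)$, and let $\omega$ be its mass. For finite models this is the overlap mass.

**Proposition 5.1.** *Stable soundness:* Let the mechanisms be measurable functions of the parents in $G$ and the noise. Suppose that for all $Y$ and $q$ there is a measurable $g_Y^q$ with
$$P_q\big(Y\ne g_Y^q(\mathrm{Pa}_q(Y),\eta_Y)\big)\le\varepsilon .$$
If $(s,V)\sim_T(r,B)$ has a derivation with $L$ uses of (D), then for every measurable set $H$,
$$P_r(T\in H)\ \ge\ \omega\,P_s(T\in H)-2L\varepsilon .$$

*Proof.* Assume $\omega>0$, and let $\nu$ be the joint law of the noises of $V$. Disintegrate along a topological order. In context $q$, the conditional law of the noises given $V=v$ is then a product of kernels $\kappa_Y^q(\cdot\mid v_{\mathrm{Pa}(Y)},v_Y)$. Here $\kappa^q_Y(\cdot\mid p,y)$ is the law of $\eta_Y$ given $f_Y(p,q,\eta_Y)=y$. For $Y\notin C$ we choose the same kernel for all $q$.

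Draw $v$ from $\mu/\omega$. Given $v$, draw $\zeta_Y^q$ from $\kappa_Y^q$, independently over $Y$, using a single draw for all $q$ when $Y\notin C$. Since $\mu\le P_q(V\in\cdot)$, the law of $\zeta^q$ is at most $\nu/\omega$, and $\zeta^q$ almost surely produces $v$ in context $q$.

Draw $\eta\sim\nu$ independently. Let $Y(q,A)$ be the value of $Y$ in context $q$ with noise $\eta$ on $A$ and $\zeta^q$ elsewhere. Because $\nu$ is a product measure, this mixed noise also has law at most $\nu/\omega$. So in any one scenario, $Y$ differs from $g_Y^q$ with probability at most $\varepsilon/\omega$. Exclude this event for the node and the two scenarios in each use of (D). The excluded probability is at most $2L\varepsilon/\omega$.

On the remaining event, each derived statement $w\sim_Yw'$ implies $Y(w)=Y(w')$, by induction on the derivation:

- For (O), both values equal $v_Y$.
- For (D), the function $g_Y^q$ receives the same arguments in both scenarios.
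- For (I), so does $f_Y$, since the frozen noise of $Y\notin C$ does not depend on the context.

Thus $T(s,V)=T(r,B)$ on this event. The scenario $(s,V)$ has law $P_s$, so
$$P_s(T\in H)\le \Pr\big(T(r,B)\in H\big)+\frac{2L\varepsilon}{\omega}\le\frac{P_r(T\in H)+2L\varepsilon}{\omega}.\qquad∎$$

### 5.2 Completeness

*Proof of Theorem 4.2.* Proposition 5.1 with $\varepsilon=0$ gives (ii)⇒(iii). Realizations have $\omega>0$, so (iii)⇒(i).

Suppose that (ii) fails. We build a *free model* with binary noises, each equal to 1 with probability $\delta\in(0,1)$. If the context is $q$ and $A$ is the set of nodes whose noise is 1, the value of $Y$ is to be the $\sim_Y$-class of $(q,A)$.

For $Y\notin C$, rule (I) says that this class is a function of the parents' classes and the noise of $Y$. For every $Y$, rule (D) says that it is a function of $q$, the classes at $\mathrm{Pa}_q(Y)$ and the noise of $Y$. So suitable mechanisms exist, with arbitrary values at arguments that never occur, and the free model is compatible. By (O), the noise $A=\emptyset$ gives the same *null state* in all contexts. As (ii) fails, the value of $T$ at $(s,V)$ occurs in context $s$ but not in context $r$.

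Now take any realization $M$. Run $M$ and the free model with the same $R$ and independent noises, and let each system variable be the pair of its two values. The product is compatible, because both factors are.

Pairing states of $M$ with the null state shows that the product has overlap, and that every link of $M$ is still present in the same graphs. Compatibility excludes further links. At $\delta=0$ the second coordinates are constant, so all dependences of $M$ hold. There are finitely many of them and each is an open condition, so they persist for small $\delta>0$.

The product is therefore a realization in which (i) fails. The last sentence of the theorem follows from Lemma 3.5. ∎

### 5.3 Two Contexts

**Lemma 5.2.** *Basic properties, for any $k$:*

(a) Intersecting all sets in a derivation with a fixed $Z\subseteq V$ gives a derivation.

(b) If $A$ and $B$ agree on $\mathrm{Anc}(Y)$, then $(q,A)\sim_Y(q,B)$.

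*Proof.* Intersection preserves each rule, which gives (a). Part (b) follows from (D) by induction along the order. ∎

Now let $k=2$. For a seed $b$ write $w_q=(q,\{b\})$.

**Lemma 5.3.** *Meaning of the colours:* $Y$ carries $q$ if and only if $w_q\not\sim_Yo$. It carries $R$ if and only if $w_0\not\sim_Yw_1$.

*Proof.* Use induction along the order. By Lemma 5.2(a), the relation on $\{o,w_0,w_1\}$ is generated by rule instances among these scenarios.

Rule (D) joins $w_q$ to $o$ exactly when $q$ is not offered. Rule (I) joins $w_0$ to $w_1$ exactly when $R$ is not offered. If (I) joins $w_q$ to $o$, then so does (D).

If at least two colours are offered, at most one pair is joined, and transitivity adds nothing. Otherwise at least two pairs are joined, and all three scenarios are equivalent. ∎

**Lemma 5.4.** *Single seeds suffice:* If $(0,A\cap\{b\})\sim_Y(1,B\cap\{b\})$ for every $b\in V$, then $(0,A)\sim_Y(1,B)$.

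*Proof.* Use induction along the order. Let $Z_q$ be the set of seeds for which $Y$ is not offered $q$, and $E$ the set for which it is not offered $R$. Note that $Y\notin Z_q$, and that $E=\emptyset$ if $Y\in C$. We first show
$$J\subseteq Z_q\cup E\quad\Longrightarrow\quad(q,J)\sim_Y(1-q,\,J\setminus Z_q).\tag{1}$$

Put $J'=J\setminus Z_q\subseteq E$. For seeds in $J'$, no parent carries $R$. For seeds in $J\setminus J'$, no node of $\mathrm{Pa}_q(Y)$ carries $q$. Lemma 5.3 and the induction hypothesis therefore give
$$(q,J')\sim_{\mathrm{Pa}(Y)}(1-q,J')\qquad\text{and}\qquad(q,J)\sim_{\mathrm{Pa}_q(Y)}(1-q,J').$$
Hence $(q,J)\sim_Y(q,J')$ by (D). Moreover $(q,J')\sim_Y(1-q,J')$. This is (I) if $Y\notin C$, and it is (O) if $Y\in C$, since then $J'=\emptyset$. This proves (1).

Now use the hypothesis. For $b\in A$, the scenario $w_0$ is equivalent to $w_1$ or to $o$. So it belongs to one of the joined pairs in the proof of Lemma 5.3, and $b\in Z_0\cup E$. In the same way $B\subseteq Z_1\cup E$.

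If $b$ lies in exactly one of $A,B$, then $o$ belongs to a joined pair, so $b\in Z_0\cup Z_1$. Thus
$$K:=A\setminus(Z_0\cup Z_1)=B\setminus(Z_0\cup Z_1)\subseteq E.$$
Repeated use of (1) gives
$$(0,A)\sim_Y(1,A\setminus Z_0)\sim_Y(0,K),\qquad(1,B)\sim_Y(0,B\setminus Z_1)\sim_Y(1,K)\sim_Y(0,K).\qquad∎$$

*Proof of Theorems 4.4 and 4.5(a).* Let $s=1-r$. By Lemma 5.3, the colouring condition says that every seed satisfies $w_s\sim_To$ or $w_s\sim_Tw_r$.

If $(s,V)\sim_T(r,B)$, this follows from Lemma 5.2(a). Conversely, assume the condition and let $B$ be the set of seeds with $w_s\sim_Tw_r$. Then Lemma 5.4 gives $(s,V)\sim_T(r,B)$. Now apply Theorem 4.2. Each of the $|V|$ colourings takes time $O(|G|)$. ∎

## 6 Proof of the Complexity Results

### 6.1 Three or More Exogenous Contexts

**Membership.** The relation $\sim_Y$ is connectivity in a graph on $k2^{|V|}$ scenarios. Adjacency in that graph is decided by calls to the relations of the parents of $Y$. Savitch's algorithm needs polynomial space apart from these calls, and the recursion has depth at most $|V|$. So the criterion of Theorem 4.2 is in PSPACE.

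**The formula.** Take a formula $Q_1x_1\cdots Q_nx_n\,\psi$ with $n\ge1$ and $\psi$ in conjunctive normal form. Let $W_0$ be the set of its $2n$ literals, and let $\Sigma=W_0\cup\{m\}$ with a new symbol $m$. We define Boolean functions of $A\subseteq\Sigma$.

For a literal $\ell$, let $F_\ell(A)=1$ if $\ell\in A$ or $m\in A$, and $0$ otherwise. Combine these as in $\psi$ to obtain $\Phi_n$. Then set
$$\Phi_{i-1}(A)=\Phi_i(A\setminus\{x_i\})\circ_i\Phi_i(A\setminus\{\bar x_i\}),$$
where $\circ_i$ is $\wedge$ if $Q_i=\forall$ and $\vee$ otherwise. The truth value of the formula is $\Phi_0(W_0)$.

This gives a list of polynomially many functions. Each is a literal function, a disjunction of two earlier functions, or has the form
$$F(A)=F'(A\cap W)\wedge F''(A\cap W),\qquad m\in W\subseteq\Sigma,\tag{2}$$
with earlier, possibly equal, functions $F',F''$. All are monotone, with $F(\emptyset)=0$ and $F(\{m\})=1$.

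**The pattern.** The elements of $\Sigma$ are roots. For each $F$ in the list and each context $t$ there is a node $N_F^t$, with $\mathrm{Pa}_q(N_F^t)=\emptyset$ for $q\ne t$.

- If $F=F_\ell$, the node is a child of $R$, and $\mathrm{Pa}_t(N_F^t)=\{\ell,m\}$.
- If $F=F'\vee F''$, then $\mathrm{Pa}_t(N_F^t)=\{N_{F'}^t,N_{F''}^t\}$.
- If $F$ has the form (2), then $\mathrm{Pa}_t(N_F^t)=\{H\}$ for a new node $H=H_F^t$. Choose $F^{(s)}\in\{F',F''\}$ for each $s\ne t$ so that both functions are used. This is where $k\ge3$ is needed. Put $\mathrm{Pa}_t(H)=W$ and $\mathrm{Pa}_s(H)=\{N^s_{F^{(s)}}\}$.

Let $N=N^0_{\Phi_0}$ and $T=W_0\cup\{N\}$. Add a child $Y$ of $R$ with $\mathrm{Pa}_0(Y)=\emptyset$ and $\mathrm{Pa}_s(Y)=T$ for $s\ne0$. There are no other children of $R$.

We show that the pattern is realizable, and that $T$ is covered in context 0 exactly when the formula is false. As PSPACE is closed under complement, Lemma 3.5 then gives Theorem 4.5(b).

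**Realizability, and true formulas.** Let the roots in $\Sigma$ be fair bits, and let $A$ be the set of those equal to 1. We arrange that $N_F^t=\mathbf 1[R=t]\,F(A)$. This is immediate for literals and disjunctions.

In case (2), let $H=s$ if $N^s_{F^{(s)}}=1$ for some $s\ne t$. There is at most one such $s$. If there is none, let $H=t$ when $F(A)=1$, which can be read off $W$, and $H=*$ otherwise.

In context $t$, this is a function of $W$. In context $s\ne t$, the equation $N^s_{F^{(s)}}=0$ implies $F(A)=0$ by monotonicity. So there $H$ is a function of $N^s_{F^{(s)}}$ and never equals $t$. Put $N_F^t=\mathbf 1[H=t]$, and let $Y$ be constant.

This model is compatible. The choice $A=\emptyset$ gives overlap, and $A=\{m\}$ gives all tags required by Lemma 3.6. So the pattern is realizable.

If the formula is true, the value of $T$ with all of $W_0$ equal to 1 and $N=0$ occurs in context 1 but not in context 0. Thus $T$ is not covered.

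**False formulas.** We prove by induction along the list that, for $A\subseteq\Sigma$,
$$F(A)=0\quad\Longrightarrow\quad(t,A)\sim_{\mathrm{Pa}(N_F^t)}o.\tag{3}$$
By (D), it follows from (3) that
$$(q,A)\sim_{N_F^t}o\qquad\text{whenever }q\ne t\text{ or }F(A)=0.\tag{4}$$

For literal functions, (3) is Lemma 5.2(b). For disjunctions it follows from (4) for the two earlier functions. In case (2), put $A'=A\cap W$ and choose $s\ne t$ with $F^{(s)}(A')=0$. Then
$$(t,A)\ \sim_H\ (t,A')\ \sim_H\ (s,A')\ \sim_H\ (s,\emptyset).$$
The first step is (D). The last step is (D) together with (4). The middle step is (I): the two scenarios are equivalent at each root by (I), and at every other parent of $H$ both are equivalent to $o$ by (4). This proves (3).

Now let $\Phi_0(W_0)=0$ and $s\ne0$. We claim that $(s,V)\sim_T(0,T)$. At the roots in $W_0$ this is (I). At $N$ we have
$$(s,V)\sim_N(s,\{N\})\sim_N(0,T).$$
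The first step is (D). The second is (I), because $N\notin C$ and every parent $X$ of $N$ satisfies $(s,\{N\})\sim_Xo\sim_X(0,W_0)\sim_X(0,T)$, by Lemma 5.2(b) and (3). By Theorem 4.2, $T$ is covered. ∎

### 6.2 Endogenous Contexts: Hardness

A *dependency quantified Boolean formula* has universal variables $x_1,\dots,x_n$, existential variables $y_1,\dots,y_m$, sets $D_j\subseteq\{x_1,\dots,x_n\}$, and a nonempty conjunction of nonempty clauses. It is true if there are Boolean functions $y_j$ of $D_j$ that satisfy all clauses for all $x$. Deciding this is NEXP-complete [15]. The clause form is obtained in the usual way, by adding existential variables that depend on all of $x$.

Assume $n,m\ge1$. For a literal $\ell$ of $x_i$ put $D_\ell=\{x_i\}$. For a literal $\ell$ of $y_j$ put $D_\ell=D_j$.

**The pattern.** The set $\Sigma$ of roots consists of the $x_i$, a node $a_\ell$ for each literal, a node $g_c$ for each clause, and a node $h$. These are exactly the parents of $R$. Let $\Gamma$ consist of $h$ and all the $g_c$. The other nodes are listed below. All have $\mathrm{Pa}_q=\emptyset$ for $q\ge2$, and $Y$ is the only child of $R$.

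| node | $\mathrm{Pa}_0$ | $\mathrm{Pa}_1$ |
|---|---|---|
| $K_\ell$, for each literal $\ell$ of an $x_i$ | $\emptyset$ | $\{a_\ell,x_i\}$ |
| $K_j$, for each $j\le m$ | $\emptyset$ | $\{a_{y_j},a_{\bar y_j}\}$ |
| $H_\ell$, for each literal | $\Gamma\cup D_\ell$ | $\Sigma\setminus\{a_\ell\}$ |
| $N_\ell$, for each literal | $\{H_\ell\}$ | $\emptyset$ |
| $Z_c$, for each clause | $\{N_{\bar\ell}:\ell\in c\}$ | $\{g_c\}$ |
| $Y$ | $T:=\{a_\ell:\ell\text{ a literal}\}$ | $\emptyset$ |

In any compatible model, call the elements of $S(\Sigma)$ *points* and those of $S_q(\Sigma)$ *$q$-points*. A point can be a $q$-point for several $q$. Since the roots are independent, the points form a product set.

Call $\ell$ **active** at a value of $\Gamma\cup D_\ell$ if some 0-point and some 1-point both have this value and agree outside $a_\ell$. Activity will play the role of truth.

By Lemma 3.5, the next two lemmas prove hardness in Theorem 4.5(c).

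**Lemma 6.1.** *A gap in the support yields Skolem functions:* If $T$ is not covered in context 1, the formula is true.

*Proof.* Take a realization and a value $a^0\in S(T)\setminus S_1(T)$. Fix the noises of all $H_\ell$ and $N_\ell$ at values that produce $v^*$. These nodes then become functions of the point. Their noises are independent of $(\Sigma,R)$, so every $q$-point occurs in context $q$ together with the resulting values. Let $N_\ell^*$ be the value of $N_\ell$ in $v^*$. By compatibility,
$$N_\ell=N_\ell^*\quad\text{at every }q\text{-point with }q\ne0.\tag{5}$$

*Step 1: values that force context 1.* In every context $q\ne1$, the response of a node $K$ equals its response at $v^*$. In context 1 it is not constant. So some value of its parents occurs only in context 1. Denote this value by $(\hat a_\ell,\xi_\ell)$ for $K_\ell$, and by $(\hat a_{y_j},\hat a_{\bar y_j})$ for $K_j$.

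*Step 2: values that enforce the clauses.* In context 1, the response of $Z_c$ is a non-constant function of $g_c$. Choose $\gamma_c\in S_1(g_c)$ where it differs from the response at $v^*$. By (5), the parent value $(\gamma_c,(N^*_{\bar\ell})_{\ell\in c})$ occurs in context 1, so it has this different response. It differs from the parent value in $v^*$ only in $g_c$, and $g_c\notin\mathrm{Pa}_q(Z_c)$ for $q\ne1$. So it occurs in no other context. Hence:
$$\text{if a }q\text{-point has }g_c=\gamma_c\text{ and }N_{\bar\ell}=N_{\bar\ell}^*\text{ for all }\ell\in c,\text{ then }q=1.\tag{6}$$
Let $\gamma$ be the value of $\Gamma$ formed by the $\gamma_c$ and any value of $h$. By (5) and (6), points with $\Gamma=\gamma$ occur only in contexts 0 and 1.

*Step 3: the functions.* Let $u$ be a truth assignment to the universal variables. Let $p(u)$ be the point with $\Gamma=\gamma$, $T=a^0$ and $x_i=\xi_\ell$, where $\ell$ is the literal of $x_i$ that is true under $u$. It is not a 1-point, so it is a 0-point.

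Declare $y_j(u)$ true if the literal $y_j$ is active at $p(u)$. This depends only on the restriction of $u$ to $D_j$.

Every true literal is active at $p(u)$. For a universal literal $\ell$, changing $a_\ell$ to $\hat a_\ell$ gives a 1-point by Step 1. For $y_j$, first change $a_{y_j}$ to $\hat a_{y_j}$, and then change $a_{\bar y_j}$ to $\hat a_{\bar y_j}$. The last point is a 1-point, and the intermediate one is a 0-point or a 1-point. So $y_j$ or $\bar y_j$ is active. In particular, if $y_j(u)$ is false, then $\bar y_j$ is active.

*Step 4: the clauses hold.* Let $\ell$ be active at $p(u)$. Since $a_\ell$ is not an ancestor of $N_\ell$, this node has the same value at the two points witnessing activity. By (5) that value is $N_\ell^*$. On 0-points, $H_\ell$ and hence $N_\ell$ are functions of $\Gamma\cup D_\ell$. So $N_\ell=N_\ell^*$ at $p(u)$.

If a clause $c$ were false at $u$, then $\bar\ell$ would be true, and hence active, for every $\ell\in c$. The 0-point $p(u)$ would then contradict (6). ∎

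**Lemma 6.2.** *Realizations:* The pattern is realizable. If the formula is true, $T$ is not covered in context 1.

*Proof.* Let $h$ be uniform on $\{0,1,*\}$ and let the other roots be fair bits. For a tuple $y$ of Boolean functions $y_j$ of $D_j$, put
$$\rho_y(x,a)=\bigvee_\ell\big(a_\ell\wedge\ell(x,y(x))\big).$$
Write $\rho_0$ and $\rho_1$ for the cases in which all $y_j$ are constantly 0, respectively 1. Define $R$ as follows.

- If all $g_c=0$ and $h\in\{0,1\}$, let $R=\rho_h$.
- If all $g_c=0$ and $h=*$, let $R=\rho_0$ when $\rho_0=\rho_1$. Otherwise let $R$ be uniform on all $k$ contexts.
- If some $g_c=1$, there are two variants. In variant A, let $R=1$. Variant B is available when the formula is true. There let $R=\rho_y$ for a satisfying tuple $y$.

Each point occurs only in context 0, only in context 1, or in all contexts. For any value of $\Gamma$ at which $R=\rho_y$, a literal is active exactly when it is true under $y$.

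The remaining mechanisms are noise-free.

- $K=1$ if the value of its parents occurs only in context 1. Otherwise $K=*$.
- $H_\ell=1$ if the value of $\Sigma\setminus\{a_\ell\}$ occurs only in context 1. Otherwise $H_\ell=*$ if $\ell$ is active, and $H_\ell=0$ if not.
- $N_\ell=0$ if $H_\ell=0$. Otherwise $N_\ell=*$.
- $Z_c=0$ if a parent $N_{\bar\ell}$ is 0. Otherwise $Z_c=1$ if $g_c=1$, and $Z_c=*$ if not.
- $Y$ is constant.

*Compatibility in context 1.* At a 1-point we have $H_\ell\ne0$. Indeed, if the value of $\Sigma\setminus\{a_\ell\}$ also occurs in another context, it occurs in context 0, and then $\ell$ is active. So $N_\ell=*$, and $Z_c$ is a function of $g_c$.

*Compatibility in context 0.* At a 0-point we have $K=*$ and $H_\ell\ne1$. So $H_\ell$ is a function of $\Gamma\cup D_\ell$. If $g_c=1$, we are in variant B and some $\ell\in c$ is true. Then $\bar\ell$ is inactive and $N_{\bar\ell}=0$. Thus $Z_c\ne1$ at all 0-points, and there $Z_c$ is a function of the $N_{\bar\ell}$.

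*Other contexts and overlap.* At a point occurring in all contexts, every $g_c$ is 0, and the two preceding paragraphs show that all nodes $K,H,N,Z$ equal $*$. This gives compatibility for $q\ge2$. Such a point exists: take all $g_c=0$, $h=*$, and $a_{y_1}$ as the only non-zero $a_\ell$.

*Tags.* By the above, at the nodes $K,H,N,Z$ the value 0 occurs only in context 0, and the value 1 only in context 1. If all $a_\ell=1$, then $K_j=1$, and $K_\ell=1$ when $x$ makes $\ell$ true. Also $H_\ell=1$, because at least two literals are true under any tuple $y$, and $Z_c=1$ when $g_c=1$. If all $a_\ell$ and $g_c$ are 0, we can choose $x$ and $h\in\{0,1\}$ to make any given literal $\ell$ false. Then $H_\ell=N_\ell=0$. In particular each $Z_c$ takes the value 0.

So Lemma 3.6 applies to both variants. Variant A shows realizability. In variant B, the value $T=(0,\dots,0)$ forces $R=0$, so $T$ is not covered in context 1. ∎

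**Remark 6.3.** For $k=2$, Lemma 6.1 needs neither faithfulness nor overlap. Fix the noises arbitrarily and let $N^*_\ell$ be the constant value of $N_\ell$ at 1-points. In Step 1, take two parent values in context 1 with different responses. In Step 2, take two such values of the form $(\,\cdot\,,N^*)$. In each case at most one of the two occurs in context 0, and the rest of the proof is unchanged. So Corollary 4.6 does not depend on our added assumption.

### 6.3 Endogenous Contexts: Membership

By Lemma 3.5 it suffices to show that, if some realization has $S_r(T)\ne S(T)$, then one of exponential size does. Such a model can be guessed and checked in exponential time.

Start with any such realization. Mark polynomially many noise values that witness overlap, every link of the union and descriptive graphs, and a value in $S(T)\setminus S_r(T)$.

Each of the exponentially many dependences required by faithfulness is witnessed by a non-zero expression
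$$P(x,y,z)P(z)-P(x,z)P(y,z),$$
where $z$ may include a value of $R$. This is a polynomial in the noise weights, homogeneous of degree two in the weights of each noise. Choose a monomial with non-zero coefficient, and mark the at most two values of each noise that occur in it.

Delete all unmarked noise values. Supports can only shrink, so compatibility persists, and the marked witnesses preserve exactness, overlap and $S_r(T)\ne S(T)$. Only exponentially many noise vectors remain. After discarding values that are never attained, the mechanisms are tables of exponential size.

The chosen polynomials remain non-zero. Their product has some exponentially bounded degree $d$, so it is non-zero for suitable integer weights in $\{1,\dots,d+1\}$. By homogeneity, normalizing these weights preserves all the dependences. This completes the proof of Theorem 4.5. ∎

## 7 Practical Examples

**Example 1.1 continued.** The pattern is realizable by Lemma 3.6: take $U=\mathbf 1[R=0]\,\eta_U$ with a fair bit $\eta_U$, let $X=U$, and let $Y$ be constant.

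We ask whether $T=\{X\}$ is covered in context 0. With seed $U$, the node $X$ carries $0$ and $R$. With seed $X$ it carries $0$ and $1$. With seed $Y$ it carries nothing. The colours $1$ and $R$ never appear together, so the change of $X\to Y$ is certified. Theorem 4.2(iii) adds that any non-negative loss $\phi(X)$ has a winter mean of at most $1/\omega$ times its summer mean.

Now add a common cause $B$ of $U$ and $X$ that acts in both seasons. With seed $B$, the node $X$ carries all three colours, and the certificate is lost. A rare value of $B$ may make the temperature reveal the season, and $X$ may then take a value that only winter produces. Within winter, this looks like a response to $B$ alone.

*Practical conclusion:* The evidence for a mechanism change depends on more than the paths from $R$ to the link. With two datasets, the colouring finds all the evidence that the graphs contain.

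**Example 1.2 continued.** Let $X,X'$ be fair bits. Let $R=1$ if $X'=1$, and let $R$ be a fair coin otherwise. Put $Y'=X'$ and let $Y$ be constant. Lemma 3.6 shows that this pattern is realizable too. So the two rules of [1] are incomplete for both exogenous and endogenous binary contexts.

## 8 Conclusion

Context-specific graphs carry more information about mechanism changes than the known rules extract. For exogenous contexts, three rules extract all of it, and for two contexts they can be applied by colouring the graph. For endogenous contexts the question remains decidable, but no efficient complete rules exist.

**Future-Work:** Proposition 4.7 gives one tractable class with endogenous contexts, and it would be useful to find larger ones. Proposition 5.1 could serve as a starting point for finite-sample guarantees.

**Limitations:** We assume an acyclic union graph, no hidden confounders, known orientations and a state common to all contexts. The cyclic union graphs allowed in [1] are not treated. For exogenous contexts, soundness of the overlap bound holds on general state spaces, while the endogenous results are proved for finite-valued models. The lower bounds are worst-case statements about inference from graphs. They do not restrict methods that estimate supports directly.

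## A Proofs of Statements in the Main Text

### A.1 Proof of Lemma 3.6

For $Y\in V$ and $X\in\mathrm{Pa}(Y)$, define an indicator $\chi_{XY}$.

- If $Y\in C$, let $\chi_{XY}=\mathbf 1[X\in\mathrm{Pa}_R(Y)]$.
- If $Y\notin C$ and the link never vanishes, let $\chi_{XY}=1$.
- Otherwise, let $\chi_{XY}$ indicate that the value of $Y$ is an $s$-tag for some $s$ with $X\in\mathrm{Pa}_s(Y)$.

If $X\in\mathrm{Pa}_r(Y)$, then $P_r(\chi_{XY}=1)>0$. If $X\notin\mathrm{Pa}_r(Y)$, then $\chi_{XY}=0$ in context $r$. In that case $Y$ is not an ancestor of $R$, so $\eta_Y$ is independent of $(\mathrm{Pa}(Y),R)$. Hence $\chi_{XY}=0$ for every parent value in $S_r(\mathrm{Pa}(Y))$ and every noise value.

Choose a small parameter $\theta_e\ge0$ for each link $e$ of $G$. Keep the old mechanisms on $V$, and append to each $Y$ a bit $Y'$ that equals 1 with probability
$$\tfrac12+\sum_{X\in\mathrm{Pa}(Y)}\theta_{XY}\,\chi_{XY}\,X'+\theta_{RY}R .$$
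The last term is present only for $Y\in C$. The bit is generated by comparing this number with a fresh uniform noise. Only finitely many thresholds occur, so the noise can be taken finite.

We also modify $R$. When the old coordinates of its parents are as in $v^*$, all contexts have positive probability. At these parent values, move probability $\sum_X\theta_{XR}X'$ from context 0 to context 1.

For small parameters the supports are as claimed, so overlap holds. The properties of $\chi$ give compatibility. If all parameters are positive, flipping $X'$ shows that each link $X\to Y$ of $G_r$ within $V$ is present in context $r$. The links at $R$ are visible at $v^*$. This gives exactness.

It remains to arrange faithfulness. Each conditional independence is a system of polynomial equations in $\theta$, and finitely many must be avoided. So it suffices to violate each one for some small $\theta$. Fix a link and a conditioning set $Z$, and let the parameter of this link be the only non-zero one.

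- For a link $X\to Y$ within $V$, we have $P(Y'=1\mid X',Z=z)=\frac12+\theta_{XY}X'\,P(\chi_{XY}=1\mid Z=z)$. This depends on $X'$ for some $z$. The same holds under $P_r$ if the link is in $G_r$.
- For a link $R\to Y$, take $z$ consistent with $v^*$. All contexts are possible given $z$, and $P(Y'=1\mid R,Z=z)=\frac12+\theta_{RY}R$.
- For a link $X\to R$, take the same $z$. Then $P(X'=1\mid R=1,Z=z)>\frac12>P(X'=1\mid R=0,Z=z)$.

A generic small positive $\theta$ therefore gives a realization. ∎

### A.2 Proof of Proposition 4.7

Let the link vanish in $r$, so that $r\ne t$. If the two ancestor sets are disjoint, then $\mathrm{Pa}(Y)$ is independent of $R$ and hence covered. This is the rule of [1].

Otherwise take any realization, and fresh independent bits $\epsilon_X$ equal to 1 with probability $\delta$. Append to each $X\in V$ an *alarm* bit. It is on if one of the following holds:

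- the alarm of a node in $\mathrm{Pa}(X)$ is on;
- $X\in\mathrm{Anc}(R)$ and $\epsilon_X=1$;
- $X\in C$, $R=t$ and $\epsilon_X=1$.

Set $R=t$ if the alarm of one of its parents is on. Otherwise use its old mechanism.

Any alarm implies $R=t$. So the other contexts keep their old supports, with all alarms off, and remain compatible. Context $t$ is compatible because $G_t=G$. The old witnesses for links and for overlap survive with all alarms off. Faithfulness holds for small $\delta>0$ by continuity. So this is a realization.

When all $\epsilon_X=1$ and $R=t$, which has positive probability, an alarm is on at every descendant in $V$ of an ancestor of $R$. By assumption this includes a node of $\mathrm{Pa}(Y)$. Thus $\mathrm{Pa}(Y)$ is not covered in $r$, and Lemma 3.5 shows that the link is not certified. ∎
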